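\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lock}{\texttt{lock}}
\newcommand{\unlock}{\texttt{unlock}}
\newcommand{\MUTEX}{\textsc{mutex}}

\title{On the Number of Safe Bits Needed for Bounded Bypass\\ with a Wait-Free Unlock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deadlock-free mutual exclusion for $n$ processes takes exactly $n$ shared bits, whether these are atomic or merely safe. Van Glabbeek, Gorla and Spronck recently formalized bounded bypass and a weaker, intermittent version of it. They showed that an algorithm of Bar-David achieves the latter with safe registers; on top of the One-Bit protocol, it uses $2n+\lceil\log n\rceil$ bits.

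We determine, up to an additive logarithmic term, how far this number can be lowered. We consider protocols whose \unlock\ is wait-free and in which each process starts its \lock\ by writing a fixed register, its flag. With safe multi-writer registers, we prove that intermittent bounded bypass, with any bounds, requires: (1) at least $\lfloor 3n/2\rfloor$ bits; and (2) at least $2n-1$ bits, if every flag is written only by its owner. The proof suspends processes in the middle of their writes, in an order supplied by Brouwer's fixed-point theorem and Hall's marriage theorem.

We then match both bounds within $\lceil\log n\rceil+2$ bits, by a protocol that satisfies bounded bypass proper. Finally, we show that $n+O(\log n)$ bits suffice with atomic registers, so the extra linear term is caused by non-atomicity.
\end{abstract}

\section{The Space Cost of the \MUTEX\ Problem}

In the mutual exclusion problem (\MUTEX), $n\geq 2$ asynchronous processes $p_0,\dots,p_{n-1}$ communicate by reading and writing shared registers. A process calls \lock\ before its critical section and \unlock\ after it, and no two processes may be in their critical sections together. A protocol is \emph{deadlock-free} if, whenever some \lock\ is pending, some process later enters its critical section. A process is \emph{bypassed} each time another one enters while its own \lock\ is pending. Van Glabbeek, Gorla and Spronck \cite[Sect.~3]{GGS26} define the following two properties, of which the first implies the second.

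\begin{definition}
A protocol satisfies \emph{bounded bypass} with bound $f(n)$ if every \lock\ terminates, and its caller is bypassed at most $f(n)$ times after completing the first instruction of that \lock.
\end{definition}

\begin{definition}
A protocol satisfies \emph{intermittent bounded bypass} if, for some functions $f$ and $h$, certain writes can be designated as \emph{interrupting} so that every \lock\ terminates, overlaps at most $h(n)$ interrupting writes, and suffers at most $f(n)$ bypasses outside them.
\end{definition}

They study Bar-David's transformation, which adds $n$ flags and a register TURN to a deadlock-free protocol, and prove that it yields intermittent bounded bypass with safe registers \cite[Sect.~4.2]{GGS26}. Applied to the One-Bit protocol of Burns and Lamport \cite{BL93,Lam86a}, it uses $2n+\lceil\log n\rceil$ bits (logarithms are in base 2). Each process has one bit to announce that it is waiting and another one to compete. We ask whether the second bit is needed.

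Burns and Lynch \cite{BL93} proved that deadlock-freedom requires $n$ registers, even atomic ones, and the One-Bit protocol attains this with safe bits. For processes that write only their own variables, and may fail and restart, Peterson \cite{Pet83} gives a protocol with two safe bits per process and notes a known lower bound of three values per process. Once multi-writer registers are allowed, processes can pool their extra bits. In that setting we know of no published lower bound that exceeds $n$ by a linear term.

Table~\ref{tab:summary} shows how much pooling can achieve, under the two assumptions of Section~\ref{sec:model}. With atomic registers, almost all the second bits can be saved. With safe registers and flags written only by their owners, essentially none can: Bar-David's protocol is within $\lceil\log n\rceil+1$ bits of optimal in this class. If processes may write each other's flags, then asymptotically half of them can be saved, and no more.

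\begin{table}[h]
\centering
\begin{tabular}{l|l||c|c}
\textbf{Registers} & \textbf{Flags written by} & \textbf{Bits necessary} & \textbf{Bits sufficient}\\ \hline\hline
Safe & any process & $\lfloor 3n/2\rfloor$ & $\lceil 3n/2\rceil+\lceil\log n\rceil+1$\\ \hline
Safe & their owners & $2n-1$ & $2n+\lceil\log n\rceil+2$\\ \hline
Atomic & either & $n$ \cite{BL93} & $n+3\lceil\log(n+1)\rceil$
\end{tabular}
\caption{Space bounds for protocols with fixed flags and a wait-free \unlock\ (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Proposition~\ref{prop:atomic}). Every entry holds both for bounded bypass and for its intermittent version.}
\label{tab:summary}
\end{table}

\section{Assumptions on the Hardware and on the Protocols}
\label{sec:model}

We use the memory model of \cite[Sect.~2]{GGS26}. Any process may read or write any register. Operations take time, never block each other, and always terminate.

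\begin{definition}
On a \emph{safe} register, a write that overlaps no other write stores its argument, and a read that overlaps no write returns the stored value. Overlapping writes may leave any value of the domain, and a read that overlaps a write may return any such value. On an \emph{atomic} register, every operation appears to take effect at one instant of its duration.
\end{definition}

A register with $d$ values counts as $\lceil\log d\rceil$ bits. Processes are deterministic. Their local memory is unrestricted and may persist between invocations. A process outside its \lock, critical section and \unlock\ is \emph{idle}, and may stay so forever. Every other process eventually takes its next step. Critical sections are finite, and the registers of the protocol are accessed only in \lock\ and \unlock.

We make two assumptions on protocols.
\begin{itemize}
\item[(A1)] The first instruction of the \lock\ of a process $p$ is a write to a register FLAG$[p]$, its \emph{flag}, which is the same register in every invocation. The value written may vary.
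\item[(A2)] The \unlock\ is \emph{wait-free}: no process can take infinitely many steps in one \unlock, even if other processes stop.
\end{itemize}
That the first instruction must be a write is observed in \cite{GGS26}; (A1) only fixes its target. Dekker's and Anderson's protocols, as given there, satisfy both assumptions. So does Bar-David's on top of the One-Bit protocol. We call the flags \emph{private} if no process ever writes the flag of another; this places no restriction on the remaining registers.

\section{A Lower Bound for Safe Registers}
\label{sec:lower}

Fix a \MUTEX\ protocol with finitely many safe registers that satisfies (A1), (A2) and intermittent bounded bypass. We adapt the covering method of \cite{BL93}. A process stopped in the middle of a write makes its register useless to everybody, and we want to stop many processes on different registers. The difficulty is that a process stopped in its \lock\ has raised its flag, so the others may simply wait for it. We must therefore choose the order of arrivals so that the next write is always due to a process that is still running.

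We need only executions of a simple form, all of which safe registers allow. A read is one step, and so is each call or return of \lock\ and \unlock. A write has a start step and a finish step, and the latter stores its argument. A register is \emph{jammed} while a write to it is in progress, and a read of a jammed register returns a value of our choice. A \emph{configuration} consists of the local states and the stored values. All configurations considered are reachable.

We often \emph{replay} executions, as follows. Let the processes of a set $Q$ have the same local states in $C$ and $C'$. Suppose that no process outside $Q$ is writing in $C'$, and that every register not jammed in $C$ has the same value in both. Then every execution of $Q$ from $C'$ is also possible from $C$. Indeed, the registers jammed by processes outside $Q$ stay jammed and can return the required values, and the others behave identically in the two executions.

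\subsection{Flags}

Two configurations are \emph{alike except for $p$} if $p$ is writing in neither, all other processes have the same local states, and all registers that are not jammed have the same values.

\begin{lemma}\label{lem:hiding}
Let $C$ and $C'$ be alike except for $p$, with $p$ idle in $C'$. Then, in $C$, process $p$ is neither in its critical section, nor in its \lock\ with the first instruction completed.
\end{lemma}
\begin{proof}
From $C'$, finish all pending writes. Then run the other non-idle processes in round-robin order, one whole operation at a time, and let some $q\neq p$ invoke \lock\ whenever it is idle. Process $q$ enters infinitely often. Replay this execution from $C$. If $p$ is in its critical section, mutual exclusion fails. If $p$ is in its \lock, let it resume after $f(n)+h(n)+1$ entries of the round-robin part. Each write overlaps at most one of these entries, so intermittent bounded bypass fails.
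\end{proof}

\begin{lemma}\label{lem:flags}
In every configuration:
\begin{enumerate}
\item[(a)] if some $q\neq p$ is writing or about to write {\rm FLAG}$[p]$, then $p$ is running its \lock;
\item[(b)] if $p$ is idle, then its next first instruction writes a value different from the current value of {\rm FLAG}$[p]$.
\end{enumerate}
In particular, the $n$ flags are distinct, and each has at least two values.
\end{lemma}
\begin{proof}
If (a) fails, run $p$ alone until it is idle, using (A2), and let $q$ start its write if it has not done so. Obtain $C'$ by letting $q$ finish. Obtain $C$ by first letting $p$ invoke \lock\ and execute its first instruction, and then letting $q$ finish. This pair contradicts Lemma~\ref{lem:hiding}. If (b) fails, so does the pair of configurations before the invocation and after the first instruction. For distinctness, apply (a) just after the first invocation of an execution.
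\end{proof}

Let $m$ be the number of flags with exactly two values, and assume $m\geq2$. Renumber their owners as $p_0,\dots,p_{m-1}$. From now on, all other processes stay idle; by Lemma~\ref{lem:flags}(a), their flags are never written.

\subsection{Suspending All Processes in Their Unlock}

We first stop every process in what is, in effect, the last write of its \unlock. Some care is needed, because an \unlock\ may decide to write again after seeing the others move.

\begin{lemma}\label{lem:park}
There is a configuration $D$ in which every $p_i$, for $i<m$, is in its \unlock\ and is writing a register $L_i$, such that the $L_i$ are distinct and:
\begin{itemize}
\item[$(*)_i$] in every continuation in which $p_0,\dots,p_{i-1}$ take no steps, each further write that $p_i$ starts in this \unlock\ is to one of $L_0,\dots,L_{i-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
We place the processes in increasing order. Property $(*)_j$ is preserved by steps of processes with index above $j$. So let $D_i$ be a configuration in which $p_0,\dots,p_{i-1}$ are placed, and put $H=\{L_0,\dots,L_{i-1}\}$ and $Q=\{p_i,\dots,p_{m-1}\}$.

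Suppose that $p_{i-1},\dots,p_0$ completed their \unlock s from $D_i$, one at a time in this order. By $(*)$, they would write only registers in $H$. From the resulting configuration, a fair execution of $Q$ brings $p_i$ into its critical section. Replay this execution from $D_i$ itself, reaching a configuration $E$.

Now run the \unlock\ of $p_i$ alone. It must start a write outside $H$; otherwise it ends in a configuration that is alike to $E$ except for $p_i$, contradicting Lemma~\ref{lem:hiding}. Stop just after that write starts. As long as some execution of $Q$ makes $p_i$ start another write outside $H$ in the same \unlock, append that execution and stop again. By (A2), this can happen only finitely often. At the end, let $L_i$ be the register that $p_i$ is writing. Then $L_i\notin H$ and $(*)_i$ holds.
\end{proof}

By Lemma~\ref{lem:flags}(a), each $L_i$ is either the flag of $p_i$ or not a flag at all. In the first case we call $p_i$ a \emph{ghost}: it is leaving, but its flag can still be read as if it were waiting. Let $G$ be the set of ghosts. Let $J$ be the set of those $L_i$ that are not flags, so that $|J|=m-|G|$. Let $X$ be the set of registers that are neither flags nor in $J$. Our aim is to bound $|X|$ from below.

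\begin{lemma}\label{lem:finish}
Let $C$ be a configuration in which $p_i$ has the same local state as in $D$, and every register outside $\{L_0,\dots,L_{m-1}\}$ is jammed or has the same value as in $D$. Then $p_i$, running alone from $C$, can complete its \unlock\ while starting writes only to registers in $J$.
\end{lemma}
\begin{proof}
Run $p_i$ alone from $C$ and from $D$. Its first step stores the same value in $L_i$ in both runs. From then on, each register is jammed by another process in at least one run, or has the same value in both. So we can make the two runs identical. In the run from $D$, process $p_i$ starts writes only to registers $L_j$ with $j<i$. By Lemma~\ref{lem:flags}(a), no such register is the flag of $p_j$, so it lies in $J$.
\end{proof}

Using Lemma~\ref{lem:finish}, let the ghosts complete their \unlock s from $D$, one at a time, and call the result $B$. In $B$, the registers in $J$ are still jammed. Let the remaining processes complete theirs in the same way, and call the result $B'$. All processes are idle in $B'$, and the stored values in $B$ and $B'$ agree outside $J$.

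Rename values so that the flag of every ghost is 0 in $B$. This is the value that the ghost is writing in $D$. By Lemma~\ref{lem:flags}(b), its next first instruction from $B$ writes 1.

\subsection{Jamming the Remaining Registers}

For every nonempty $S\subseteq G$, define an execution $\alpha_S$ from $B'$. First, all members of $S$ invoke \lock\ and execute their first instruction. Then they run in round-robin order, one whole operation at a time. We stop just before the first \emph{decisive} step, which is a step of some $p\in S$ of one of three kinds:
\begin{itemize}
\item an \emph{entry}: $p$ returns from \lock;
\item a \emph{withdrawal}: $p$ starts writing 0 to its own flag;
\item a \emph{foreign write}: $p$ starts writing the flag of some $q\neq p$, called the \emph{target}.
\end{itemize}
A decisive step exists, since every \lock\ terminates. A target belongs to $S$, by Lemma~\ref{lem:flags}(a).

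\begin{definition}
The \emph{list} of $S$ has one \emph{register item} for each register of $X$ written in $\alpha_S$, in the order of their first writes, followed by one item for the decisive step. The \emph{author} of an item is the process that performs that first write or decisive step. Items of different lists are regarded as different.
\end{definition}

\begin{definition}
A \emph{schedule} is a sequence $e_1,\dots,e_r$ of items with distinct authors, taken from the lists of sets $S_1\subseteq\dots\subseteq S_r$ respectively, such that:
\begin{itemize}
\item every register that precedes $e_j$ in its list is the register of some $e_i$ with $i<j$; and
\item no item other than $e_r$ is a withdrawal or a foreign write.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:schedule}
No schedule (a) contains two entries, or (b) ends with a withdrawal, or (c) ends with a foreign write whose target is not an author in the schedule.
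\end{lemma}
\begin{proof}
Given a schedule, we build an execution $\gamma$ from $D$. It goes to $B$ as above, and continues in stages $j=1,\dots,r$. In stage $j$, the members of $S_j\setminus S_{j-1}$ invoke \lock\ and execute their first instruction (here $S_0=\emptyset$). Since authors are distinct, the author of $e_j$ has executed exactly the first instruction of its current \lock. It now repeats, alone, its remaining steps of $\alpha_{S_j}$ up to the step that defines $e_j$. If $e_j$ is a register item, it starts that write and stops. If $e_j$ is an entry, it enters and stops. Otherwise, it stops just before the decisive step.

We check by induction that this is possible. The invariant is that the registers in $J$ and those of $e_1,\dots,e_{j-1}$ are jammed by stopped processes, that no other register in $X$ has been written, and that the flags are 1 on $S_j$ and as in $B$ elsewhere. Every write that the author completes either rewrites 1 to its own flag, or goes to $J$, or goes to a register preceding $e_j$ in its list, which is jammed. So the invariant is preserved. Its reads can return the same values as in $\alpha_{S_j}$, because:
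\begin{itemize}
\item the flags have the same values as in $\alpha_{S_j}$;
\item the registers in $J$, and those preceding $e_j$, are jammed;
\item any other register in $X$ had, at that point of $\alpha_{S_j}$, the value it has in $B$, and in $\gamma$ it is jammed or still has that value.
\end{itemize}

In case (a), $\gamma$ ends with two processes in their critical sections.

For the other cases, consider a ghost $g$ that is not the author of a register item. In $\gamma$, it writes only its own flag and registers that others have already jammed and keep jammed. If we erase all steps of $g$ from $\gamma$, then $g$ stays as in $D$ and jams its own flag. Hence the other processes can still read the same values, and what remains is an execution from $D$.

In case (c), erase the target $q$. Then a process is about to write FLAG$[q]$ while $q$ is in its \unlock, contradicting Lemma~\ref{lem:flags}(a).

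In case (b), let $p$ be the last author. Obtain $C$ by letting $p$ complete its withdrawal after $\gamma$. Obtain $C'$ by erasing $p$ from $\gamma$ and then letting it complete its \unlock\ by Lemma~\ref{lem:finish}, which applies thanks to the invariant. The flag of $p$ is 0 in both configurations, and every other register that $p$ wrote in either execution is jammed. So $C$ and $C'$ are alike except for $p$, contradicting Lemma~\ref{lem:hiding}.
\end{proof}

\subsection{Choosing the Order of Arrivals}

We now show that a forbidden schedule exists when $X$ is small. We first build a fractional schedule in which all ghosts do the same amount of work, and then round it. Consuming a list at unit speed is borrowed from the eating procedure of Bogomolnaia and Moulin \cite{BM01}. Obtaining distinct representatives from a fixed-point argument is in the spirit of Aharoni and Haxell \cite{AH00}.

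\begin{lemma}\label{lem:weights}
Let $G\neq\emptyset$ and $c>0$. There is a finite sequence of items with positive weights, whose sets are nondecreasing under inclusion, such that:
\begin{enumerate}
\item[(1)] the items authored by each ghost have total weight $c$;
\item[(2)] the items of each register have total weight at most 1;
\item[(3)] if $e$ is in the sequence and a register $x$ precedes $e$ in its list, then the items of $x$ that occur before $e$ in the sequence have total weight 1.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $M=c|G|$, and consider a vector $t\in[0,M]^G$ of arrival times. Give each register in $X$ a supply of 1, shared by all its items, and give decisive items an unlimited supply. At time $u\in[0,M]$, let $S(u)=\{p: t_p\leq u\}$. If $S(u)$ is nonempty, consume at unit speed the first item in its list whose supply is not exhausted. Weigh each item by the amount consumed. The items of positive weight, in order of consumption, have nondecreasing sets and satisfy (2) and (3). It remains to choose $t$.

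Let $w_p(t)$ be the total weight of the items authored by $p$. We claim that $w_p$ is continuous. On the closed region where the coordinates of $t$ are in a given order, the consumption consists of a fixed succession of phases, one per set $S(u)$, whose lengths are continuous in $t$. Consider a phase of length $d$ that starts with remaining supplies $s_1,s_2,\dots$ along its list. From the $j$-th item it takes
\[
\min\{s_j,\ \max\{0,\ d-s_1-\dots-s_{j-1}\}\}.
\]
So $w_p$ is continuous on each such region, and finitely many of them cover the cube.

By Brouwer's theorem, the continuous map of the cube to itself given by
\[
t_p\ \longmapsto\ \min\{M,\ \max\{0,\ t_p+w_p(t)-c\}\}\qquad(p\in G)
\]
has a fixed point $t$. If $t_p=M$, then $w_p(t)=0$, because the authors in a list belong to its set; the map would then decrease $t_p$. So $t_p<M$ for all $p$. It follows that $w_p(t)\leq c$, with equality when $t_p>0$. Moreover, $\sum_p w_p(t)=M-\min_p t_p$. If all $t_p$ were positive, this sum would be both equal to $M$ and smaller than $M$. Hence the minimum is 0 and the sum is $c|G|$, which gives (1).
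\end{proof}

\begin{theorem}[Lower bound with safe registers]\label{thm:lower}
Consider a \MUTEX\ protocol for $n\geq2$ processes with safe registers that satisfies (A1), (A2) and intermittent bounded bypass. If $m$ of its flags are bits, then it has at least $\lfloor m/2\rfloor$ registers besides the $n$ flags, however large these registers are. If the flags are private, it has at least $m-1$ such registers.

Consequently, it uses at least $\lfloor 3n/2\rfloor$ bits, and at least $2n-1$ bits if the flags are private.
\end{theorem}
\begin{proof}
Let $c=1$ if the flags are private, and $c=1/2$ otherwise. We show that at least $c(m-1)$ registers are not flags. This is trivial if $m\leq1$, and also if $G=\emptyset$, since then $|J|=m$. Otherwise, take the sequence of Lemma~\ref{lem:weights}; all items below come from it.

Call a register \emph{full} if its items have total weight 1. Suppose that we select one item for each full register, together with some decisive items, all with distinct authors. List them in the order of the sequence. By (2) and (3), each register that precedes a selected item $e$ in its list is full, and all its items occur before $e$. So the selection, and every prefix of it, meets the first requirement on schedules.

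Let $Z$ be a set of ghosts whose register items weigh less than 1 in total. For any set $Y$ of full registers, the items of $Y$ with authors outside $Z$ weigh more than $|Y|-1$. Each author accounts for at most $c\leq1$, so these items have at least $|Y|$ authors. By Hall's theorem, we can select one item for each full register, with distinct authors outside $Z$. We now examine the three kinds of decisive items.
\begin{itemize}
\item \emph{There is no withdrawal.} If $p$ authors one, its register items weigh less than $c$. Take $Z=\{p\}$, add the withdrawal to the selection, and drop all later items. This contradicts Lemma~\ref{lem:schedule}(b).

\item \emph{There is no foreign write.} This is clear for private flags, so let $c=1/2$. If $p$ authors one with target $q$, the register items of $Z=\{p,q\}$ weigh less than $1/2+1/2$. In the same way, we contradict Lemma~\ref{lem:schedule}(c).

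\item \emph{The entries have total weight $w\leq c$.} Suppose that $w>c$. For any set $Y$ of full registers, the items of $Y$ have at least $|Y|$ authors. Together with the entries, they have at least $(|Y|+w)/c>|Y|+1$ authors. By Hall's theorem, we can select one item for each full register and two entries, all with distinct authors. This contradicts Lemma~\ref{lem:schedule}(a).
\end{itemize}
The total weight is $c|G|$, so $c|G|\leq|X|+c$. Therefore
\[
|J|+|X|\ \geq\ (m-|G|)+c(|G|-1)\ \geq\ c(m-1).
\]
Rounding up gives the two bounds on registers. The flags occupy at least $m+2(n-m)$ bits. Registers with a single value can be discarded beforehand, so the protocol uses at least $2n-m+\lfloor m/2\rfloor\geq\lfloor 3n/2\rfloor$ bits. With private flags, it uses at least $2n-m+(m-1)=2n-1$.
\end{proof}

\section{On Matching the Lower Bound}

The factor $1/2$ arose because refuting a foreign write takes two free processes, its author and its target. We now show that a protocol can exploit exactly this. Two processes share one extra bit, and one of them writes the flag of the other.

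\subsection{An Algorithm with Safe Registers}

Partition the processes into groups $0,\dots,K-1$, each with a \emph{senior} and at most one \emph{junior}. In group $k$, their flags are SEN$[k]$ and JUN$[k]$, and they share a bit REST$[k]$. If there is no junior, JUN$[k]$ is the constant 0 and takes no space. Group numbers are taken modulo $K$, and $[t,k)$ denotes $t,t+1,\dots,k-1$, which is empty if $t=k$.

A register TURN holds a group number and a \emph{phase} in $\{0,1,2\}$. Writes to TURN will never overlap. So it can be stored in $\lceil\log 3K\rceil$ separate safe bits \cite{Lam86b}, with unused patterns decoded arbitrarily.

The protocol is Algorithm~\ref{alg:safe}. Between groups, it follows the scheme of Eisenberg and McGuire \cite{EM72}. A process waits until no group between TURN and its own has announced itself (\texttt{open}), and then checks that all other groups have stepped aside (\texttt{alone}). The new part is the sharing within a group. A process on its own steps aside by setting REST. When both are present, the junior sets REST and the senior lowers the junior's flag, leaving its own flag to announce both. Since the senior always wins within its group, it lets the junior go first (line 31), and the phase reserves the turn meanwhile.

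\begin{algorithm}[t]
\caption{Bounded bypass with safe registers, for $p_i$ in group $k$. Conditions are evaluated from left to right, stopping once the result is known. In line 20, \texttt{ph} is the phase read by the last call of \texttt{open}.}
\label{alg:safe}
\small
\begin{verbatim}
 1  Initialize all bits to 0 and TURN to (0,0)

 2  open(i) :=
 3     (t,ph) <- TURN
 4     if p_i is a junior and SEN[k] = 1 then return false
 5     if ph = 1 then return (t = k)
 6     if ph = 2 then return (t = k and p_i is a senior)
 7     for l in [t,k) do if JUN[l] = 1 or SEN[l] = 1 then return false
 8     return true

 9  alone(k) :=
10     for every group l other than k do
11        r <- REST[l];  b <- JUN[l];  a <- SEN[l]
12        if a + b > r then return false
13     return true

14  lock(i) :=                                        // junior
15     JUN[k] <- 1
16     repeat
17        repeat (if REST[k] = 0 then REST[k] <- 1) until open(i)
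18        REST[k] <- 0
19     until SEN[k] = 0 and alone(k) and open(i)
20     if ph = 0 then TURN <- (k+1,0) else TURN <- (k,2)
21  unlock(i) := JUN[k] <- 0

22  compete(i) :=                                     // senior
23     repeat
24        repeat b <- JUN[k] until b = 0 or REST[k] = 1
25        if b = 0
26        then REST[k] <- 1;  await (open(i) or JUN[k] = 1);  REST[k] <- 0
27        else JUN[k] <- 0;  await open(i);  JUN[k] <- 1
28     until alone(k) and open(i)

29  lock(i) :=                                        // senior
30     SEN[k] <- 1;  compete(i);  TURN <- (k,1)
31     SEN[k] <- 0;  await (TURN != (k,1) or JUN[k] = 0)
32     SEN[k] <- 1;  compete(i);  TURN <- (k+1,0)
33  unlock(i) := SEN[k] <- 0
\end{verbatim}
\end{algorithm}

In the proofs, we place each read at one instant of its duration, inside an overlapping write if there is one. A register is \emph{stably} $v$ when it holds $v$ and is not being written; a read then returns $v$. We omit the index $k$ when discussing a single group.

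\begin{definition}
A process is \emph{inside} from the end of a write of 1 to its own flag (lines 15, 30, 32) until it starts writing 0 to that flag (lines 21, 31, 33).
\begin{itemize}
\item The junior is \emph{armed} from a read of 0 in the first condition of line 19 until it next starts a write to REST or JUN. It is \emph{held} when it is inside and not armed.
\item The senior is \emph{resting} from a read of JUN $=0$ in line 24 until the end of line 26. It is \emph{borrowing} from a read of REST $=1$ in line 24 until the end of line 27.
\end{itemize}
\end{definition}

While the senior is inside, SEN is stably 1, so the junior cannot become armed. The junior leaves only after becoming armed. Hence \emph{a held junior stays held as long as the senior stays inside}.

\begin{lemma}\label{lem:group}
At all times, in every group:
\begin{enumerate}
\item[(1)] if the senior is borrowing, the junior is held;
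\item[(2)] if the junior is inside and the senior is not borrowing, {\rm JUN} is stably 1; if the junior is idle, {\rm JUN} is stably 0;
\item[(3)] if the junior is armed, {\rm REST} is stably 0;
\item[(4)] if the junior is not held and the senior is not resting, {\rm REST} is stably 0.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that (2)--(4) hold as long as (1) has held. This suffices: borrowing starts with a read of REST $=1$ by a senior that is not resting, so by (4) the junior is held then, and it stays held.

(2) The senior writes JUN only while the junior is held, and the junior writes it only while not inside. So writes to JUN never overlap. Moreover, every borrowing ends by restoring 1.

(3) Before line 18, the junior has read SEN $=0$ in the call of \texttt{open} in line 17. At that instant the senior was not inside, hence not resting. By (2), it cannot start resting while the junior remains inside. So the senior does not write REST in this period, and line 18 leaves REST stably 0 until the junior writes it again.

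(4) Consider the last instant at which the junior ceased to be held, by becoming armed, or the initial instant if there is none. Then REST was stably 0 and the senior was not resting. The junior has not written REST since, because it does so only while held. Every resting period since then has ended with a write of 0 that overlapped no other write.
\end{proof}

A junior is \emph{active} while it is armed. A senior is \emph{active} from the end of line 26 or 27 until it returns to line 24 or ceases to be inside. A process becomes a \emph{holder} when \texttt{alone} returns true. It remains one until the following \texttt{open} returns false or it ceases to be inside. Thus a holder has been active ever since it called \texttt{alone}.

\begin{lemma}\label{lem:holder}
There is at most one holder at any time.
\end{lemma}
\begin{proof}
The members of a group are never active together. Indeed, when an active senior last left line 24, the junior was either not inside, by Lemma~\ref{lem:group}(2), or held, by (1). It cannot have become armed since.

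Next, suppose that a member of group $l$ is active throughout the three reads of line 11. We claim that $a+b>r$. If it is the junior, then $r=0$ and $b=1$, by (1)--(3). If it is the senior, then $a=1$, and we are done unless $r=1$. In that case, by (4), the junior was held when REST was read. It is still held when JUN is read, and the senior is not borrowing, so $b=1$ by (2).

Now take two simultaneous holders in different groups. The one that became active later ran \texttt{alone} while the other was active. By the claim, that call returned false, a contradiction.
\end{proof}

Critical sections and writes to TURN are executed by holders. So mutual exclusion holds, writes to TURN never overlap, and a holder reads TURN correctly.

A holder \emph{commits} if its call of \texttt{open} returns true; it then writes TURN. By lines 5, 6, 20, 30 and 32, the commits form consecutive \emph{rounds}. A round belongs to one group $k$, starts in phase 0, and ends by writing $(k+1,0)$. It consists either of a single commit of the junior, or of the two commits of one \lock\ of the senior, with at most one commit of the junior between them. In particular, a round admits each member of its group at most once. Also, in phase 0 no senior is between its two writes to TURN.

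\begin{lemma}\label{lem:dlf}
Algorithm~\ref{alg:safe} is deadlock-free.
\end{lemma}
\begin{proof}
Suppose that a \lock\ is pending and nobody enters any more. Then only finitely many further invocations and commits occur. So, from some time on, there are no commits, TURN is stable, and the set of processes that are inside is constant. Every other process is idle or waits in line 31. We consider only this final part of the execution.

By Lemma~\ref{lem:group}(2), the test in line 7 is true exactly for the groups that have a member inside. So \texttt{open}$(i)$ has a constant value for each $i$. Let TURN $=(t,\mathit{ph})$. If $\mathit{ph}=0$, every process in its \lock\ is inside; let $k$ be the first group, starting from $t$, with a member inside. Otherwise, let $k=t$. If the senior of this group is not inside, it waits forever in line 31, so $\mathit{ph}=1$ and the junior is inside.

In all cases, let $p$ be the senior of group $k$ if it is inside, and the junior otherwise. Then \texttt{open} is true for $p$ and false for every other process that is inside. In particular, every junior other than $p$ that is inside eventually stays in line 17.

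We claim that, in each group other than $k$, the three bits eventually become stable with $\mathrm{SEN}+\mathrm{JUN}\leq\mathrm{REST}$.
\begin{itemize}
\item If neither member is inside, both flags are 0.
\item If only the junior is inside, then SEN $=0$, and line 17 makes REST stably 1.
\item If only the senior is inside, then JUN $=0$, and the senior eventually waits forever in line 26. The junior has not been inside since this resting period began, or it would still be held. So the senior's write left REST stably 1.
\item If both are inside, then by Lemma~\ref{lem:group}(2) the senior ends any resting period and never starts another. After that, line 17 makes REST stably 1. So the senior passes line 24, writes 0 to JUN, and waits forever in line 27.
\end{itemize}
Hence \texttt{alone}$(k)$ eventually always returns true. If $p$ is a junior, it passes lines 17--19 and commits. If $p$ is a senior, it passes line 24, because either JUN is stably 0 or, as in the last case above, REST becomes stably 1. It then passes lines 25--28 and commits. Both cases are contradictions.
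\end{proof}

\begin{theorem}[Bounded bypass with safe registers]\label{thm:upper}
With safe registers, Algorithm~\ref{alg:safe} is a \MUTEX\ protocol that satisfies (A1), (A2) and bounded bypass with bound $n$. With $K=\lceil n/2\rceil$, it uses at most $\lceil 3n/2\rceil+\lceil\log n\rceil+1$ bits. With $K=n$, its flags are private and it uses at most $2n+\lceil\log n\rceil+2$ bits.
\end{theorem}
\begin{proof}
Assumptions (A1) and (A2) are immediate, and mutual exclusion follows from Lemma~\ref{lem:holder}. The space is $n+K+\lceil\log 3K\rceil$, and $3\lceil n/2\rceil\leq2n$ for $n\geq2$.

Let $p$, in group $k$, complete its first instruction at time $\tau$. Call a round \emph{late} if the call of \texttt{open} in its first commit starts after $\tau$. By Lemma~\ref{lem:holder}, among the other rounds only the last can admit a process after $\tau$.

Consider a late round started by some $q\neq p$, in group $k'$, before $p$ enters. Let TURN $=(t,0)$ at its start. Throughout that call of \texttt{open}, the phase is 0 and $q$ is the only holder, so $p$ is inside. We claim that $k\notin[t,k')$. Otherwise, $q$ read JUN$[k]=0$ and then SEN$[k]=0$ in line 7. The second read shows that $p$ is the junior. By Lemma~\ref{lem:group}(2), its senior was borrowing, and hence inside, at the first read. That senior cannot cease to be inside without becoming a holder. So the second read returns 1, a contradiction.

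Thus, until $p$ enters, the groups of the late rounds advance strictly in cyclic order, without passing $k$. Moreover, a late round of group $k$ cannot end without admitting $p$. If $p$ is the senior, line 4 prevents the junior from starting the round. If $p$ is the junior and the senior starts the round, then the senior reads TURN $=(k,1)$ and JUN $=1$ in line 31 until $p$ commits.

Every bypass of $p$ after $\tau$ therefore occurs in the last round that is not late, or in one of these late rounds. As each round moves TURN just past its own group, no group other than $k$ owns two of these rounds, and $k$ owns at most two. So each other process bypasses $p$ at most once, except that its partner may do so twice. This gives at most $n$ bypasses. By Lemma~\ref{lem:dlf}, $p$ eventually enters.
\end{proof}

\begin{remark}
Counting registers, the two theorems are closer still. With $n$ binary flags, Theorem~\ref{thm:lower} requires $\lfloor n/2\rfloor$ further safe registers, of any size, and Algorithm~\ref{alg:safe} uses $\lceil n/2\rceil+1$. For private flags, the two numbers are $n-1$ and $n+1$.
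\end{remark}

\subsection{An Algorithm with Atomic Registers}

With atomic registers, a process needs no bit of its own to show that it has stepped aside: it can say so on request, in a register shared by all. Algorithm~\ref{alg:atomic} does this with three registers besides the flags.

\begin{algorithm}[t]
\caption{Bounded bypass with atomic registers. Indices are taken modulo $n$.}
\label{alg:atomic}
\small
\begin{verbatim}
 1  Initialize all flags, TURN and ASK to 0, and ACK to nil

 2  open(i) :=  t <- TURN;  return (FLAG[j] = 0 for all j in [t,i))

 3  poll(i,j) :=
 4     ACK <- nil
 5     while open(i) do
 6        ASK <- j;  if ACK = j or FLAG[j] = 0 then return true
 7     return false

 8  lock(i) :=
 9     FLAG[i] <- 1
10     repeat
11        repeat (if ASK = i then ACK <- i) until open(i)
12     until (poll(i,j) for all j other than i) and open(i)
13     TURN <- i+1
14  unlock(i) := FLAG[i] <- 0
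\end{verbatim}
\end{algorithm}

\begin{proposition}\label{prop:atomic}
With atomic (multi-valued) registers, Algorithm~\ref{alg:atomic} is a \MUTEX\ protocol with private flags that satisfies (A1), (A2) and bounded bypass. It uses at most $n+3\lceil\log(n+1)\rceil$ bits.
\end{proposition}
\begin{proof}
Call a process active from when it leaves line 11 until it returns there or starts its \unlock. If $p_j$ is active throughout \texttt{poll}$(i,j)$, then FLAG$[j]$ is 1 and nobody writes $j$ to ACK after line 4, so the poll cannot succeed. As in Lemma~\ref{lem:holder}, at most one process at a time is active with all its polls successfully completed. This gives mutual exclusion, also for the last call of \texttt{open} and for line 13.

Suppose that a \lock\ is pending and nobody enters any more. Then TURN and the flags become constant, and \texttt{open} is true for exactly one process $p_i$ in its \lock. The other such processes eventually stay in line 11. In any later poll of one of them, say $p_j$, the register ASK becomes $j$ and stays so. Eventually only $p_j$ writes ACK, and it writes $j$. So all polls succeed and $p_i$ enters, a contradiction.

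Finally, let $p_i$ complete line 9. By line 2, a process that starts its last call of \texttt{open} afterwards lies between TURN and $i$, and it moves TURN just past itself. At most one process that started this call earlier has yet to enter. So $p_i$ is bypassed at most $n$ times, and by deadlock-freedom it enters.
\end{proof}

\section{Discussion and Conclusions}

For protocols with fixed flags and a wait-free \unlock, bounded bypass takes $3n/2+O(\log n)$ safe bits, or $2n+O(\log n)$ if the flags are private. The intermittent version of \cite{GGS26} has the same cost up to the logarithmic term, whatever bounds $f$ and $h$ are allowed. So, although it is a strictly weaker property of a given protocol, it saves essentially no space. The memory model does matter, in contrast to deadlock-freedom: with binary flags, three further atomic registers suffice, whereas $\lfloor n/2\rfloor$ further safe ones are necessary.

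Several questions remain open. The lower bound uses (A1) and (A2), and we do not know whether it holds without them. It does not cover starvation-freedom or the post-doorway bounded bypass of \cite{GGS26}, for which the proof of Lemma~\ref{lem:hiding} does not apply. Nor does it cover multi-writer regular registers, on which a pending write does not make every value readable. We also do not know whether the logarithmic term can be removed. Finally, unlike those of \cite{GGS26}, our proofs have not been confirmed by model checking.

\begin{thebibliography}{Lam86b}

\bibitem[AH00]{AH00}
R.~Aharoni and P.~Haxell. Hall's theorem for hypergraphs. \emph{Journal of Graph Theory}, 35(2):83--88, 2000.

\bibitem[BL93]{BL93}
J.~E.~Burns and N.~A.~Lynch. Bounds on shared memory for mutual exclusion. \emph{Information and Computation}, 107(2):171--184, 1993.

\bibitem[BM01]{BM01}
A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100(2):295--328, 2001.

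\bibitem[EM72]{EM72}
M.~A.~Eisenberg and M.~R.~McGuire. Further comments on Dijkstra's concurrent programming control problem. \emph{Communications of the ACM}, 15(11):999, 1972.

\bibitem[GGS26]{GGS26}
R.~van Glabbeek, D.~Gorla and M.~Spronck. On the notions of bounded bypass, and how to make any deadlock-free MUTEX protocol satisfy one of them. arXiv:2606.19003, 2026.

\bibitem[Lam86a]{Lam86a}
L.~Lamport. The mutual exclusion problem: Part II, statement and solutions. \emph{Journal of the ACM}, 33(2):327--348, 1986.

\bibitem[Lam86b]{Lam86b}
L.~Lamport. On interprocess communication. Part II: Algorithms. \emph{Distributed Computing}, 1(2):86--101, 1986.

\bibitem[Pet83]{Pet83}
G.~L.~Peterson. A new solution to Lamport's concurrent programming problem using small shared variables. \emph{ACM Transactions on Programming Languages and Systems}, 5(1):56--65, 1983.

\end{thebibliography}
\end{document}
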